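# Spurious Time-Varying Tails: Persistence, Estimation, and Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rolling estimates of the extreme value index of financial losses move a great deal, and volatility in the same data is close to integrated. We show that the second fact can produce the first. For a nearly integrated GARCH process whose volatility has memory $1/\Delta$, we determine the limit of the local Hill estimator with $k$ exceedances for every limiting value of $k\Delta$. The estimator is consistent if and only if $k\Delta\to\infty$, and it is then asymptotically normal at the rate $\sqrt{k\Delta}$. If $k\Delta\to0$, it converges to the index of the innovations, and real movements of the marginal index are invisible. In between, the estimated path converges to a nondegenerate random process, although the data are strictly stationary. Stability tests and uniform bands with short-lag variance corrections fail as a result. The proofs rest on a Kesten–Goldie theorem that holds uniformly near integration.

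## 1. Introduction

The extreme value index of a loss distribution controls how fast the probability of a large loss decays, and so it controls every extrapolated risk measure. It is usually estimated by the method of B. M. Hill (1975). For ARCH-type processes with fixed coefficients, that estimator is known to be consistent and asymptotically normal (Resnick and Stărică, 1998; Drees, 2000; J. B. Hill, 2010). In this theory, dependence changes the variance of the estimator but not its limit.

Estimates computed on moving windows vary widely, and the variation is often read as a change in tail shape (Quintos, Fan, and Phillips, 2001; de Haan and Zhou, 2021). Li and Peng (2026) develop uniform bands and stability tests for a kernel Hill estimator under serial dependence. For S&P 500 losses they estimate an index near $0.30$, and near $0.21$ after GARCH filtering. Their fitted model has persistence $0.984$, so one episode of high volatility lasts about as many days as there are exceedances in a window. What does a local Hill estimator estimate in that situation?

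We answer this question by letting the coefficients approach the integrated boundary as in Nelson (1990). Volatility then moves on a time scale $1/\Delta\to\infty$, while the marginal index tends to a limit $\gamma>0$. The window is much longer than $1/\Delta$ and contains $k$ effective exceedances. We obtain four results.

First, the marginal tail is Pareto uniformly along the sequence of models, with an explicit constant. The failures described below are therefore not caused by a poor Pareto approximation.

Second, and mainly, the estimator has a phase transition at $k\asymp1/\Delta$. Below it, the estimator converges to the index $\gamma_\varepsilon<\gamma$ of the innovations. At the transition, the estimated path converges to a random functional of a Poisson family of Brownian paths. Above it, the estimator is consistent and asymptotically normal, with effective sample size $k\Delta$ and a closed-form variance. The result covers the ordinary Hill estimator.

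Third, we derive the consequences for inference when the lag length of the variance correction is short relative to $1/\Delta$. At and above the transition, the stability statistic of Li and Peng diverges under strict stationarity. Their uniform band has limiting coverage zero in all three regimes. A permutation test across windows keeps its level throughout.

Fourth, below the transition the extrapolated Value-at-Risk understates the true quantile by an unbounded factor.

Three strands of earlier work are relevant. The first treats GARCH extremes at fixed coefficients, through the theorems of Kesten (1973) and Goldie (1991); see Mikosch and Stărică (2000). Our results do not contradict that theory. They show that it is not uniform in the coefficients, and they locate the boundary of its validity for the Hill estimator. The closest precursor is the simulation study of Kearns and Pagan (1997), who found tail index estimates under persistent volatility far less precise than independent-sample formulas suggest.

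The second strand treats near integration. Nelson (1990) and Berkes, Horváth, and Kokoszka (2005) study the process itself rather than its extremes. Borkovec and Klüppelberg (1998) treat extremes of a fixed diffusion, and Hsing, Hüsler, and Reiss (1996) treat Gaussian arrays with correlations tending to one.

The third strand shows that the Hill estimator recovers the innovation index when the scale is deterministic or has a lighter tail (Einmahl, de Haan, and Zhou, 2016; Kulik and Soulier, 2011; Betken, Giraudo, and Kulik, 2020), or is removed by a parametric filter (J. B. Hill, 2015). Our first regime uses the same mechanism. The difference is that here the scale has the heavier tail and is not removed, so the limit is the wrong parameter.

On the technical side, we combine Cramér's exponential change of measure with the identity of Dufresne (1990). Our limit theorem for sums uses a recursion for characteristic functions in the spirit of Tikhomirov (1980). Its exponent is a continuous-time analogue of the tail-process formulas of Basrak and Segers (2009).

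Section 2 gives the orders of magnitude in an application, and Section 3 states the model. Section 4 contains the main theorem. Sections 5 and 6 treat inference and risk measures, and Section 7 concludes. The Appendix contains the proofs.

## 2. A motivating example

For daily S&P 500 data, Li and Peng (2026) report GARCH coefficients $\alpha=0.101$ and $\beta=0.883$, and a residual excess kurtosis of about $2$. Thus $\operatorname{Var}(\varepsilon^2)\approx4$, and the daily variance of the volatility multiplier is $\Delta=\alpha^2\operatorname{Var}(\varepsilon^2)\approx0.04$. Their windows have half-width $N\approx918$ days and $k=20$ effective exceedances. Hence
$$N\Delta\approx37,\qquad k\Delta\approx0.8 .$$

A window therefore contains many episodes of volatility, each lasting of order $1/\Delta$ days. The largest losses come from the highest episodes, and there are three possibilities.

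*(i) Few exceedances.* If $k\ll1/\Delta$, the highest episodes contain far more days than are needed. The selected days are those with the largest innovations, so the estimator sees the innovation tail.

*(ii) The critical case.* If $k\asymp1/\Delta$, a bounded number of episodes supplies most exceedances. The estimate reflects their accidental heights and shapes, and it moves as they enter and leave the window.

*(iii) Many exceedances.* If $k\gg1/\Delta$, many episodes contribute and their heights reveal the marginal tail.

The application is of the second kind. The formulas below give $\gamma\approx0.28$ for the fitted coefficients, and the reported path ranges from $0.216$ to $0.421$. These figures motivate the asymptotic scheme. They do not establish that the index of the S&P 500 is constant.

## 3. A framework for persistent volatility

### 3.1 Dynamic structure

Let $\{\varepsilon_t\}_{t\in\mathbb Z}$ be i.i.d. For each $n$, consider the strictly stationary solution of
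$$X_t=\sigma_t\varepsilon_t,\qquad \sigma_{t+1}^2=\omega_n+A_t\sigma_t^2,\qquad A_t=\alpha_n\psi(\varepsilon_t)+\beta_n. \tag{3.1}$$
Here $\omega_n,\alpha_n,\beta_n>0$, $\psi\ge0$, and $E\psi(\varepsilon)=1$. The choice $\psi(x)=x^2$ gives GARCH(1,1), and an asymmetric quadratic gives the GJR model.

**Assumption 3.1 (Near integration).** As $n\to\infty$, for some $\lambda>0$,
$$\Delta=\alpha_n^2\operatorname{Var}\psi(\varepsilon)\to0,\qquad \frac{1-\alpha_n-\beta_n}{\Delta}\to\frac{\lambda-1}{2}.$$

Write $\kappa=2\lambda$ and $\gamma=1/\kappa$. Exactly integrated models have $\lambda=1$.

**Assumption 3.2 (Innovations).** For some $r>\max(2,\lambda)$:

(i) $\psi(\varepsilon)$ has a density, and $E\psi(\varepsilon)^r<\infty$;

(ii) $\varepsilon$ has a density $\varphi$ that is positive and continuous on $(0,\infty)$, with $x\varphi(x)\le C\min(1,x^{-2r})$ there;

(iii) $P(\varepsilon>x)/\{x\varphi(x)\}\to\gamma_\varepsilon\in[0,\infty)$ as $x\to\infty$.

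Part (iii) is the von Mises condition, and $\gamma_\varepsilon$ is the index of the innovations. Parts (ii) and (iii) imply $\gamma_\varepsilon\le1/(2r)<\gamma$. For GARCH(1,1), normal innovations are allowed and have $\gamma_\varepsilon=0$. Standardized Student innovations with $\nu>\max(4,\kappa)$ degrees of freedom are allowed and have $\gamma_\varepsilon=1/\nu$.

The intercept only fixes the unit of measurement. We set $\omega_n=\Delta$ and write $V_t=\sigma_t^2$.

### 3.2 The marginal tail

For large $n$, the equation $EA^{\lambda_n}=1$ has a unique root in $(0,r)$, and $\lambda_n\to\lambda$ (Lemma A.1). The marginal extreme value index is $\gamma_n=1/(2\lambda_n)$. Put $C_\lambda=2^\lambda/\Gamma(\lambda+1)$.

**Theorem 3.1 (Uniform Pareto tail).** *Under Assumptions 3.1 and 3.2, for every sequence $x_n\to\infty$,*
$$P(V_0>x_n)\sim C_\lambda x_n^{-\lambda_n},\qquad P(X_0>x_n)\sim C_\lambda\,E\varepsilon_+^{\kappa}\;x_n^{-1/\gamma_n}.$$

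No relation between $x_n$ and $\Delta$ is required.

### 3.3 The peaks of volatility

Let $Y(x)=B(x)-\lambda x/2$, where $B$ is standard Brownian motion. For $\delta>0$, let $\{U_i\}$ be a Poisson process on $\mathbb R$ with rate $\lambda^2\delta^{-\lambda}/2$. Attach to each point an independent path $\delta e^{Y_i}$, and set
$$M_\delta(\cdot)=\sum_i\int_0^\infty\mathbf 1\{(U_i,\delta e^{Y_i(x)})\in\cdot\}\,dx .$$

A path started at $\delta'<\delta$ reaches $\delta$ with probability $(\delta'/\delta)^\lambda$. Keeping the paths that do so, from the hitting time onward, turns the family at level $\delta'$ into a family at level $\delta$. By Kolmogorov's extension theorem, the families for $\delta=1,1/2,1/3,\dots$ can be constructed together in this way. Then $M_\delta$ increases as $\delta\downarrow0$, and we denote its limit by $M$.

The random measure $M$ on $\mathbb R\times(0,\infty)$ records the dates of the volatility peaks and the time that each spends at each level. In its first coordinate it is stationary, with independent restrictions to disjoint sets.

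## 4. Estimation of the extreme value index

### 4.1 The phase transition

We use the estimator of Li and Peng (2026), with bandwidth $h$ and intermediate order $m$. Put $N=nh$, $k=mh$, $K_t=K((t-nu)/N)$, and $\log_+x=\log\max(x,1)$. Define
$$\hat b(u)=\inf\Big\{x:\sum_tK_t\mathbf 1\{X_t>x\}\le\frac kN\sum_tK_t\Big\},\qquad
\hat\gamma(u)=\frac{\sum_tK_t\log_+\{X_t/\hat b(u)\}}{\sum_tK_t\mathbf 1\{X_t>\hat b(u)\}}. \tag{4.1}$$
If $\hat b(u)\le0$, set $\hat\gamma(u)=1$. In the stationary model the evaluation point $u$ is arbitrary and may depend on $n$.

**Assumption 4.1 (Kernel and window).** $K$ is a probability density that vanishes outside $[-1,1]$ and is Lipschitz on $[-1,1]$. Moreover, $N\Delta\to\infty$, $k/N\to0$, and $k/\log N\to\infty$.

Write $\nu_2(K)=\int K^2$. The uniform kernel is allowed. It gives the ordinary Hill estimator based on about $2k$ out of $2N$ observations.

To describe the critical limit, let $f_z(v)=P(\sqrt v\,\varepsilon>e^z)$ and
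$$F_y(z)=\int K(w-y)f_z(v)\,M(dw,dv).$$
Almost surely $F_y$ decreases continuously and strictly from $\infty$ to $0$ (Lemma A.5). For $c>0$, define
$$z_c(y)=F_y^{-1}(c),\qquad H_c(y)=\frac1c\int_{z_c(y)}^\infty F_y(z)\,dz. \tag{4.2}$$

**Theorem 4.1 (Three regimes).** *Suppose Assumptions 3.1, 3.2, and 4.1 hold.*

*(i) If $k\Delta\to0$, then $\hat\gamma(u)\to_p\gamma_\varepsilon<\gamma$.*

*(ii) If $k\Delta\to c\in(0,\infty)$, the finite-dimensional distributions of $y\mapsto\hat\gamma(u+hy)$ converge to those of the stationary process $H_c$. The law of $H_c(0)$ has unbounded support.*

*(iii) If $k\Delta\to\infty$, define $b_n$ by $P(X_0>b_n)=k/N$, and let $\gamma_n^*=E[\log(X_0/b_n)\mid X_0>b_n]$. Then $\gamma_n^*\to\gamma$ and*
$$\sqrt{k\Delta}\,\{\hat\gamma(u)-\gamma_n^*\}\to_d\mathcal N\big(0,\ \gamma^2S_*\nu_2(K)\big),$$
*where*
$$S_*=\frac{16\gamma^2}{E\varepsilon_+^\kappa}\,E\Big[(\varepsilon_1\wedge\varepsilon_2)^\kappa\Big(2+\kappa\Big|\log\frac{\varepsilon_1}{\varepsilon_2}\Big|\Big);\ \varepsilon_1\wedge\varepsilon_2>0\Big]. \tag{4.3}$$

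*In (ii) and (iii), the convergence holds jointly at finitely many points that are at least $2h$ apart, with independent limits. Moreover, $\hat\gamma(u)-\gamma_n\to_p0$ if and only if $k\Delta\to\infty$.*

**Remark 4.1 (Spurious variation).** In regime (ii) the data are stationary, the number of exceedances diverges, and each window is arbitrarily long relative to the memory of volatility. Nevertheless the estimated path makes swings of order one, each lasting about one window.

**Remark 4.2 (Choice of threshold).** In the classical trade-off, a higher threshold reduces bias. Here a sufficiently high threshold creates a bias of order one, and with normal innovations the estimator then finds no heavy tail at all. Suppose a selection rule forces its estimate to agree, up to $o_p(1)$, with the estimate at a pilot value $k_0$ satisfying $\log N\ll k_0\ll1/\Delta$. Then it converges to $\gamma_\varepsilon$, even though consistent choices of $k$ exist.

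### 4.2 Time-varying coefficients

Now evaluate the coefficients of (3.1) at $t/n$, with
$$\omega_n(u)=\omega_n\bar\omega(u),\qquad\alpha_n(u)=\alpha_n\bar\alpha(u),\qquad\beta_n(u)=1-\alpha_n(u)-\tfrac12\{\lambda(u)-1\}\Delta(u).$$
Here $\alpha_n\to0$ and $\Delta(u)=\alpha_n(u)^2\operatorname{Var}\psi(\varepsilon)$. The functions $\bar\omega,\bar\alpha,\lambda$ are positive and Lipschitz on $[0,1]$, and are extended by their boundary values. The limiting local index is $\gamma(u)=1/\{2\lambda(u)\}$.

**Proposition 4.1 (Local stationarity).** *Fix $u\in(0,1)$. Suppose Assumption 3.2 holds with $r>\max(2,\sup\lambda)$, Assumption 4.1 holds with $\Delta=\Delta(u)$, $N\Delta(u)\ge\log N$, and $h\log N\to0$. Then $\hat\gamma(u)$ differs by $o_p(1)$ from the estimator computed on the stationary process with coefficients frozen at $u$. In particular, $\hat\gamma(u)\to_p\gamma(u)$ if and only if $k\Delta(u)\to\infty$. If $k\Delta(u)\to0$, then $\hat\gamma(u)\to_p\gamma_\varepsilon$, whatever the path $\gamma(\cdot)$.*

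Thus a constant index can appear to move, and a moving index can appear constant.

## 5. Uniform inference and tests for tail stability

Li and Peng (2026) studentize with a Bartlett estimator $\hat S(u)$ that uses $J$ lags and has a small positive floor. Its sample autocorrelations are at most one, so
$$0<\hat S(u)\le1+2\sum_{j=1}^J(1-j/J)=J. \tag{5.1}$$
We use no other property of $\hat S$. Their stability statistic on $[t_1,t_2]\subset(0,1)$ and their band on $[h,1-h]$ are
$$\Lambda_n=\frac{k}{\tilde\gamma^2\nu_2(K)}\int_{t_1}^{t_2}\frac{\{\hat\gamma(u)-\tilde\gamma\}^2}{\hat S(u)}\,du,\qquad
\hat\gamma(u)\pm q_n\hat\gamma(u)\sqrt{\frac{\hat S(u)\nu_2(K)}{k}}.$$
Here $\tilde\gamma$ is a weighted average of the path, and $q_n$ is a deterministic critical value.

**Theorem 5.1 (Spurious instability).** *Consider the stationary model under the assumptions of Theorem 4.1, with $h\to0$.*

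*(i) If $\liminf k\Delta>0$, there is $c_0>0$ such that $P\{\Lambda_n\ge c_0/(J\Delta)\}\to1$. Hence, if $J\Delta\to0$, a test with bounded critical values rejects the true null with probability tending to one.*

*(ii) If $q_n^2J(\Delta+1/k)\to0$, the probability that the band contains $\gamma_n$ throughout $[h,1-h]$ tends to zero. No condition on $k\Delta$ is needed.*

The lag condition $J^2/k\to0$ of Li and Peng forces $J\Delta\to0$ whenever $k=O(\Delta^{-2})$. Their empirical choice $J=20$ is larger than that condition suggests. It gives $J\Delta\approx0.8$, so part (i) does not predict a rejection in their application.

Comparing windows with each other avoids the variance estimate altogether.

**Proposition 5.1 (Permutation calibration).** *In the stationary model, let Assumptions 3.1 and 3.2 hold and let $N\Delta/\log N\to\infty$. Take a fixed number of points $u_i$ that are at least $3h$ apart, with $nu_i$ integers. The joint law of the data in their windows is within total variation $o(1)$ of the law of i.i.d. windows. Hence every level-$\alpha$ permutation test based on the $\hat\gamma(u_i)$ has rejection probability at most $\alpha+o(1)$, for any $k$.*

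The null here is stationarity. In the critical regime, a rejection can reflect a change in persistence as well as a change in the index.

## 6. Estimation of risk measures

For $\pi_n\le k/N$, let $Q_n$ be the marginal Value-at-Risk, defined by $P(X_0>Q_n)=\pi_n$. With $d_n=k/(N\pi_n)$, the estimator of Weissman (1978) is $\hat Q_n=\hat b(u)\,d_n^{\hat\gamma(u)}$.

**Corollary 6.1.** *Suppose the assumptions of Theorem 4.1 hold. If $k\Delta\to0$, then $\hat Q_n/Q_n\to_p0$. If $k\Delta\to c\in(0,\infty)$ and $d_n\to d<\infty$, then*
$$\hat Q_n/Q_n\to_d e^{z_c(0)}\,(c/E\varepsilon_+^\kappa)^{\gamma}\,d^{\,H_c(0)-\gamma},$$
*and this limit is nondegenerate.*

The first statement includes $d_n=1$, where there is no extrapolation. The true quantile is then determined by episodes too rare to appear in a typical window.

## 7. Conclusion

Under nearly integrated volatility, the information that a Hill estimator carries about the marginal tail is measured by $k\Delta$. Depending on this product, the estimator converges to the innovation index, to a random variable, or to the marginal index. Large swings in a rolling estimate are therefore compatible with strict stationarity, and a flat estimate is compatible with a changing tail.

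We have not treated higher-order recursions or innovations with infinite fourth moment, for which we expect a Lévy process to replace $Y$. We also give no rate for the bias $\gamma_n^*-\gamma_n$, and we have not assessed the finite-sample accuracy of the limits.

## Appendix: proofs

Statements are for all large $n$. The positive constants $C$ and $c_0$ do not depend on $n$. Write
$$\Pi_j=A_0\cdots A_{j-1},\qquad \Pi_0=1,\qquad s=\min(1,\lambda/4),\qquad\mu(dv)=\lambda v^{-\lambda-1}dv.$$
The stationary solution satisfies $V_0=_dV:=\Delta\sum_{j\ge0}\Pi_j$.

We use two classical facts about $Y$. Its expected occupation measure is $(2/\lambda)e^{-\lambda y_+}dy$. By Dufresne (1990), $V_\infty=\int_0^\infty e^{Y(x)}dx$ has the law of $2/G$, where $G$ is Gamma$(\lambda,1)$. In particular, $P(V_\infty>x)\sim C_\lambda x^{-\lambda}$.

### A.1 Auxiliary lemmas

**Lemma A.1 (The multipliers).**

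*(i) For $0<q\le r$, $\Delta^{-1}(EA^q-1)\to q(q-\lambda)/2$. Hence $\lambda_n$ exists, is unique, and tends to $\lambda$.*

*(ii) For $\eta>0$, $E[A^r;A>e^\eta]=o(\Delta)$.*

*(iii) The process $\log\Pi_{\lfloor x/\Delta\rfloor}$ converges weakly to $Y(x)$, locally uniformly in $x$.*

*(iv) For real $l$, let $O_l=\Delta\,\#\{j\ge0:\log\Pi_j\in[l,l+1]\}$. Then $EO_l^q\le C_qe^{-\lambda_nl_+}$ for every $q\ge1$.*

*Proof.* Write $A-1=\sqrt\Delta Z-\theta_n\Delta$, where $Z$ is the standardized version of $\psi(\varepsilon)$ and $\theta_n\to(\lambda-1)/2$. Note that $A\ge\beta_n\to1$.

Let $r'=\min(r,3)>2$. For $x\ge-1/2$, the second-order Taylor remainders of $(1+x)^q$, $\log(1+x)$, and $\log^2(1+x)$ are bounded by $C(|x|^{r'}+|x|^r)$. At $x=A-1$ this bound has expectation $o(\Delta)$. The limit in (i) follows, and convexity gives the statements about $\lambda_n$.

The same expansion gives $E\log A=-\lambda\Delta/2+o(\Delta)$ and $E\log^2A=\Delta+o(\Delta)$. Both $E|\log A|^r$ and $E[A^r;A>e^\eta]$ are $O(E|A-1|^r)=o(\Delta)$. This proves (ii), and (iii) is Donsker's theorem for arrays under Lyapunov's condition.

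For (iv), $\Pi_j^{\lambda_n}$ is a nonnegative martingale with mean one. So the walk enters $[l,l+1]$ with probability at most $e^{-\lambda_nl_+}$. From any point of that interval, the expected further occupation is at most
$$\Delta\sum_jP(\Pi_j\ge e^{-1})\le\Delta e^{\lambda/2}\sum_j(EA^{\lambda/2})^j\le C.$$
Repeated use of Markov's inequality and the strong Markov property shows that, given entry, $O_l$ has an exponential tail uniformly in $n$ and $l$. ∎

**Lemma A.2 (Tail of volatility).** *For all $x>0$, $P(V>x)\le Cx^{-\lambda_n}$. Also $V\to_dV_\infty$, and $x_n^{\lambda_n}P(V>x_n)\to C_\lambda$ whenever $x_n\to\infty$.*

*Let $a=a_n\to\infty$ and $p=C_\lambda a^{-\lambda_n}$. Suppose $|\chi_n(v)|\le C\min(v^r,v^{\lambda/2})$, and $\chi_n(v_n)\to\chi(v)$ whenever $v_n\to v>0$. Then*
$$p^{-1}E\chi_n(V/a)\to\int\chi\,d\mu. \tag{A.1}$$

*Proof.* **Step 1 (upper bound).** For $y\ge1$, let $T_y=\Delta\sum_j\Pi_j\mathbf 1\{\Pi_j\le y\}$. Minkowski's inequality and Lemma A.1(iv) give
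$$\|T_y\|_r\le\sum_{l\in\mathbb Z,\ l\le\log y}e^{l+1}\|O_l\|_r\le Cy^{1-\lambda_n/r}. \tag{A.2}$$
Hence $P(V>y)\le P(\sup_j\Pi_j>y)+P(T_y>y)\le Cy^{-\lambda_n}$. For $y<1$ the bound is trivial.

In particular, $V$ is tight. The part of its series from $j=\lceil L/\Delta\rceil$ onward is $\Pi_{\lceil L/\Delta\rceil}$ times an independent copy of $V$. Lemma A.1(iii), followed by $L\to\infty$, gives $V\to_dV_\infty$.

**Step 2 (overshoot).** Fix $\delta>0$, put $y=\delta x_n$, and let $\tau=\inf\{j:\Pi_j>y\}$. The variables $\Pi_j^{\lambda_n}\mathbf 1\{\tau>j\}$ are bounded and tend to zero as $j\to\infty$. Optional stopping therefore shows that
$$\tilde P(\cdot)=E[\Pi_\tau^{\lambda_n};\ \cdot\,,\ \tau<\infty]$$
is a probability measure. Let $\xi=\log(\Pi_\tau/y)$.

By Lemma A.1(iv), the measure $\sum_jE[\Pi_j^{\lambda_n};\log\Pi_j\in\cdot]$ gives mass at most $C/\Delta$ to every unit interval. Since $A_j$ is independent of $\Pi_j$, for $\eta>0$,
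$$\begin{aligned}\tilde P(\xi>\eta)&\le\sum_jE\big[\Pi_j^{\lambda_n}A_j^{\lambda_n};\ ye^\eta/A_j<\Pi_j\le y\big]\\&\le\frac C\Delta E\big[A^{\lambda_n}(1+\log A);A>e^\eta\big]\to0,\end{aligned}$$
by Lemma A.1(ii).

**Step 3 (the constant).** We have $V=T+\mathbf 1\{\tau<\infty\}\Pi_\tau V'$, where $0\le T\le T_y$ and $V'$ is a copy of $V$ independent of the walk up to $\tau$. Let $\bar F_V$ be the survival function of $V$. For $w>0$, Steps 1 and 2 give
$$x_n^{\lambda_n}P(\tau<\infty,\ \Pi_\tau V'>wx_n)=\tilde E\big[(\delta e^\xi)^{-\lambda_n}\bar F_V(we^{-\xi}/\delta)\big]\to\delta^{-\lambda}P(V_\infty>w/\delta).$$
As $\delta\downarrow0$, the right side tends to $C_\lambda w^{-\lambda}$. By (A.2), $x_n^{\lambda_n}P(T_y>\eta x_n)\le C\eta^{-r}\delta^{r-\lambda_n}$. Use $w=1$ for a lower bound and $w=1-\eta$ for an upper bound. Letting $\delta\downarrow0$ and then $\eta\downarrow0$ proves $x_n^{\lambda_n}P(V>x_n)\to C_\lambda$.

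Thus $p^{-1}P(V/a>v)$ tends to $v^{-\lambda}$ and is bounded by $Cv^{-\lambda_n}$ for all $v>0$. The limit gives (A.1) on compact subintervals of $(0,\infty)$. The bound makes the two ends uniformly negligible, because $\lambda/2<\lambda<r$. ∎

Let $\mathcal C$ be the class of $C^1$ functions on $(0,\infty)$ with $f(0+)=0$ and $|vf'(v)|\le C\min(1,v^r)$ for some $C$. Such a function has $|f'(v)|\le Cv^{s-1}$, so
$$|f(v)-f(v')|\le C|v-v'|^s,\qquad|f(v)|\le C\min(v^r,v^s). \tag{A.3}$$
By Assumption 3.2(ii), $\mathcal C$ contains $f_z$ and
$$g_z(v)=E\log_+(\sqrt v\,\varepsilon e^{-z})=\int_z^\infty f_y(v)\,dy,$$
with constants locally uniform in $z$. From now on, $a\to\infty$ and $p=C_\lambda a^{-\lambda_n}$.

**Lemma A.3 (Coupling).** *Let $\chi_j\in\mathcal C$ have a common constant. Fix $t$. Let $V_j'$, $j\ge t$, follow the recursion (3.1) with the same innovations, from an independent stationary value $V_t'$. Put*
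$$D_L=\Delta\sum_{t\le j<t+\lceil L/\Delta\rceil}\{\chi_j(V_j/a)-\chi_j(V_j'/a)\},\qquad D=D_\infty .$$
*Then, for $L\ge0$,*
$$E[(D-D_L)^2\mid V_t]^{1/2}\le Ce^{-c_0L}\{(V_t/a)^s+a^{-s}\}. \tag{A.4}$$
*Moreover, for $f\in\mathcal C$, with $C$ depending on $f$ only through its constant,*
$$\operatorname{Var}\Big(\Delta\sum_tK_tf(V_t/a)\Big)\le CN\Delta\,E\big[|f(V/a)|\{(V/a)^s+1\}\big]. \tag{A.5}$$

*Proof.* The recursion is linear, so $V_j-V_j'=(V_t-V_t')A_t\cdots A_{j-1}$. Lemmas A.1 and A.2 give $EA^{2s}\le e^{-c_0\Delta}$ and $EV^{2s}\le C$. Now (A.4) follows from (A.3) and Minkowski's inequality.

For (A.5), take $\chi_j=K_jf$. The process $V'$ is stationary and independent of $V_t$, so
$$\operatorname{Cov}\Big(f(V_t/a),\ \Delta\sum_{j\ge t}\chi_j(V_j/a)\Big)=E[f(V_t/a)D].$$
Apply (A.4) with $L=0$ and sum over $t$. ∎

For $f\in\mathcal C$, let $I_f(v)=\int_0^\infty f(ve^{Y(x)})\,dx$. By (A.3), $E|I_f(v)|\le Cv^s$. For $\vartheta>0$ put $\rho_\vartheta(x)=(e^{i\vartheta x}-1)/\vartheta$, and put $\rho_0(x)=ix$. These functions are $1$-Lipschitz. Define
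$$\Psi_\vartheta(f)=i\int f(v)\,E\rho_\vartheta(I_f(v))\,\mu(dv).$$
The next lemma gives the Poisson limit ($\vartheta=1$) and the Gaussian limit ($\vartheta=0$) together.

**Lemma A.4 (Sums over volatility peaks).** *Suppose $N\Delta\to\infty$ and $\vartheta_n=(N\Delta p)^{-1/2}\to\vartheta<\infty$. Fix $f^{(1)},\dots,f^{(d)}\in\mathcal C$. For arbitrary real centers $t_{l,n}$, let*
$$\chi_t=\sum_{l=1}^dK\Big(\frac{t-t_{l,n}}N\Big)f^{(l)},\qquad\zeta_t=\vartheta_n\Delta\{\chi_t(V_t/a)-E\chi_t(V_t/a)\}.$$
*Then*
$$E\exp\Big(i\sum_t\zeta_t\Big)=\exp\Big(\frac1N\sum_t\Psi_\vartheta(\chi_t)\Big)+o(1).$$

*Proof.* Put $W_t=\sum_{j\ge t}\zeta_j$ and $\phi_t=Ee^{iW_t}$. Only $O(N)$ dates have $\chi_t\ne0$, and at all other dates $\phi_t=\phi_{t+1}$.

**Step 1 (one increment).** By (A.1), $E\zeta_t^2\le C\vartheta_n^2\Delta^2p=C\Delta/N$. Hence
$$\phi_t-\phi_{t+1}=E[(1-e^{-i\zeta_t})e^{iW_t}]=iE[\zeta_te^{iW_t}]+O(\Delta/N).$$
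Let $W'$ be the sum $W_t$ computed from the process $V'$ of Lemma A.3. It has the law of $W_t$, it is independent of $V_t$, and $W_t-W'=\vartheta_nD$. Therefore
$$\phi_t-\phi_{t+1}=\frac{i}{Np}E\big[\chi_t(V_t/a)\,\rho_{\vartheta_n}(D)\,e^{iW'}\big]+O(\Delta/N). \tag{A.6}$$
By (A.4) and (A.1), $|\phi_t-\phi_{t+1}|\le C/N$. For the same reason, replacing $D$ by $D_L$ in (A.6) costs at most $Ce^{-c_0L}/N$.

**Step 2 (factorization).** Fix $L$ and let $t'=t+\lceil L/\Delta\rceil$. Start a third process at $t'$ from another independent stationary value, again with the same innovations. Let $W''$ be the sum $W_{t'}$ computed from it. The dates before $t'$ contribute $O((L+1)p)$ to $E|W'-W''|$. The remaining dates contribute $O(a^{-s})$ by (A.4). So $E|W'-W''|\to0$.

The pair $(W',W'')$ is independent of $V_t$. The Cauchy–Schwarz inequality given $V_t$, together with (A.4) and (A.1), shows that replacing $W'$ by $W''$ costs $o(1/N)$. Now $W''$ is independent of $(V_t,D_L)$, and
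$$Ee^{iW''}=\phi_{t'}=\phi_{t+1}+O\{(L+1)/(N\Delta)\}.$$
Thus, uniformly in $t$,
$$N(\phi_t-\phi_{t+1})=\frac ipE\big[\chi_t(V_t/a)\rho_{\vartheta_n}(D_L)\big]\,\phi_{t+1}+O(e^{-c_0L})+o(1). \tag{A.7}$$

**Step 3 (the path after a high value).** Condition on $V_t/a=v_n\to v$. For $j\ge t$,
$$0\le V_j/a-v_nA_t\cdots A_{j-1}\le V_j'/a,\qquad E(V_j'/a)^s\le Ca^{-s}.$$
So (A.3) gives
$$D_L=\Delta\sum_{t\le j<t'}\chi_j(v_nA_t\cdots A_{j-1})+o_p(1).$$

Discard the $O((L+1)/\Delta)=o(N)$ dates $t$ for which $[t,t']$ contains an endpoint of a window. At every other date, the coefficients of $\chi_j$, $t\le j<t'$, differ from those of $\chi_t$ by $o(1)$. Lemma A.1(iii) and (A.1) then yield
$$\frac1pE\big[\chi_t(V_t/a)\rho_{\vartheta_n}(D_L)\big]=\int\chi_t(v)\,E\rho_\vartheta\Big(\int_0^L\chi_t(ve^{Y(x)})dx\Big)\mu(dv)+o(1).$$
This is uniform in those $t$, because the coefficient vectors lie in a compact set and one may pass to convergent subsequences. By (A.3), extending the inner integral to $[0,\infty)$ costs $O(e^{-c_0L})$.

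**Step 4 (iteration).** Insert this in (A.7), and use the bound $C/N$ at the discarded dates. Letting $n\to\infty$ and then $L\to\infty$ gives
$$\sum_t\big|\phi_t-\{1+N^{-1}\Psi_\vartheta(\chi_t)\}\phi_{t+1}\big|\to0.$$
The numbers $\Psi_\vartheta(\chi_t)$ are bounded, only $O(N)$ of them are nonzero, and $\phi_t=1$ for large $t$. Iterating backward proves the lemma. ∎

**Lemma A.5 (The limit measure).** *The mean measure of $M$ is $dw\,\mu(dv)$. For $\chi(w,v)=\sum_lK(w-y_l)f^{(l)}(v)$ with $f^{(l)}\in\mathcal C$,*
$$E\exp\Big\{i\Big(\int\chi\,dM-E\int\chi\,dM\Big)\Big\}=\exp\int\Psi_1(\chi(w,\cdot))\,dw. \tag{A.8}$$
*For each $y$, almost surely $F_y$ is a continuous, strictly decreasing bijection from $\mathbb R$ to $(0,\infty)$, and $0<H_c(y)<\infty$. Neither $H_c(0)$ nor $z_c(0)$ is bounded above.*

*Proof.* **Step 1 (the law of $M$).** The occupation formula for $Y$ shows that $M_\delta$ has mean measure $dw\,\mu_\delta(dv)$, where
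$$\mu_\delta(dv)=\lambda(v\vee\delta)^{-\lambda}dv/v\ \uparrow\ \mu(dv).$$
For $f\in\mathcal C$,
$$e^{iI_f(\delta)}-1=i\int_0^\infty f(\delta e^{Y(x)})\exp\Big\{i\int_x^\infty f(\delta e^{Y(x')})dx'\Big\}dx.$$
The Markov property then gives
$$\tfrac12\lambda^2\delta^{-\lambda}E[e^{iI_f(\delta)}-1]=i\int f(v)Ee^{iI_f(v)}\mu_\delta(dv).$$
Apply the exponential formula for Poisson processes and let $\delta\downarrow0$. Since $\int|f|\,d\mu<\infty$, this proves (A.8).

**Step 2 (the function $F_y$).** Both $F_y(z)$ and $\int_z^\infty F_y$ have finite means. Dominated convergence gives continuity of $F_y$ and $F_y(\infty)=0$. Almost surely some path has $K(U_i-y)>0$, and its occupation measure has infinite mass. Hence $F_y(-\infty)=\infty$. Strict monotonicity follows from $\varphi>0$.

**Step 3 (unbounded support).** By the strong Markov property, the paths $Y_i$ in $M_1$ are independent of their locations and of $M-M_1$. For large $z_1$, the following event has positive probability: exactly one location $U$ of $M_1$ lies in $[-1,1]$, it has $K(U)\ge1/4$, and $\int Kf_{z_1}\,d(M-M_1)<c/2$.

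Let $x_1=c/(4\|K\|_\infty)$ and fix any $R>1$. Given that event, the path at $U$ has positive probability of satisfying both
$$e^{Y}>R\ \text{ on }[x_1/3,\,2x_1/3],\qquad\int_{x_1}^\infty f_{z_1}(e^{Y(x)})\,dx<x_1 .$$
Indeed, $Y(x_1)$ can be arbitrarily negative, and $EI_{f_{z_1}}(v)\to0$ as $v\to0$. In that case $F_0(z_1)<c/2+2x_1\|K\|_\infty=c$. So $z_c(0)<z_1$ and
$$H_c(0)\ge\frac1c\int Kg_{z_1}\,dM\ge\frac{x_1g_{z_1}(R)}{12c}.$$
The right side tends to infinity with $R$.

Finally, the same path can spend arbitrarily long above level one. Since $f_z(1)>0$, this gives $P\{F_0(z)>c\}>0$ for every $z$. ∎

### A.2 Proofs of the main results

**Proof of Theorem 3.1.** The first statement is in Lemma A.2. For the second, apply (A.1) to $f_0$ with $a=x_n^2$, and use
$$\int f_z\,d\mu=e^{-\kappa z}E\varepsilon_+^\kappa. \tag{A.9}$$
∎

**Proof of Theorem 4.1.** The level $a$ is chosen below. Define
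$$F_n(z)=\Delta\sum_tK_t\mathbf 1\{X_t>\sqrt ae^z\},\qquad G_n(z)=\int_z^\infty F_n=\Delta\sum_tK_t\log_+\frac{X_t}{\sqrt ae^z}.$$
Their compensators are
$$F_n^\circ(z)=\Delta\sum_tK_tf_z(V_t/a),\qquad G_n^\circ(z)=\Delta\sum_tK_tg_z(V_t/a).$$
Orthogonality of martingale differences and (A.1) give, locally uniformly in $z$,
$$E\{F_n(z)-F_n^\circ(z)\}^2+E\{G_n(z)-G_n^\circ(z)\}^2\le CN\Delta^2p. \tag{A.10}$$

Let $\hat z=\log\{\hat b(u)/\sqrt a\}$, with $\hat z=-\infty$ if $\hat b(u)\le0$. Let $\ell=\Delta(k/N)\sum_tK_t\sim k\Delta$. Then $F_n(z)\le\ell$ if and only if $z\ge\hat z$. The observations have no ties, so when $\hat z$ is finite,
$$\hat\gamma(u)=G_n(\hat z)/F_n(\hat z),\qquad F_n(\hat z)=\ell\{1+O(1/k)\}. \tag{A.11}$$

**Step 1 (part (ii)).** Choose $a$ so that $N\Delta p=1$. Then $a\to\infty$, and the bound in (A.10) is $O(\Delta)$. Apply Lemma A.4 with $\vartheta=1$, together with (A.1), (A.8), and the Cramér–Wold device. The pairs $(F_n(z),G_n(z))$ for the windows centered at $u+hy$ then converge in law to $(F_y(z),\int_z^\infty F_y)$, jointly for finitely many $y$ and all rational $z$.

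By Skorokhod representation we may assume almost sure convergence. The functions are monotone and their limits are continuous, so the convergence is locally uniform in $z$. Since $\ell\to c$ and $F_y$ is strictly decreasing, $\hat z\to z_c(y)$. Now (A.11) gives the limit $H_c(y)$, whose support is unbounded by Lemma A.5.

For windows whose centers are at least $2N$ apart, the exponent in Lemma A.4 is the sum of the separate exponents, up to $O(1/N)$. This proves independence of the limits, here and in Step 4.

**Step 2 (part (i): the threshold dominates volatility).** Keep $N\Delta p=1$. For each fixed $z$, $F_n(z)$ has a strictly positive limit in law, whereas $\ell\to0$. Hence $\hat z\to_p\infty$.

Let $B_R$ be the event that $V_t\le Ra$ throughout the window. If it fails first at date $\tau$, then $V_{\tau+j}\ge RaA_\tau\cdots A_{\tau+j-1}$. By Lemma A.1(iii), the conditional expected number of $j<1/\Delta$ with $V_{\tau+j}>Ra/2$ is at least $c_0/\Delta$. Stationarity and Lemma A.2 give
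$$P(B_R^c)\le C\Delta(N+1/\Delta)P(V>Ra/2)\le CR^{-\lambda_n}.$$
Thus $\hat b(u)/\max\sigma_t\to_p\infty$, where the maximum is over the window.

By Assumption 3.2(iii), there is $x_0$ such that, for $x\ge x_0$, the law of $\log(\varepsilon/x)$ given $\varepsilon>x$ is stochastically smaller than the exponential law with rate $2$. Its mean tends to $\gamma_\varepsilon$ as $x\to\infty$. The ratio $G_n^\circ(\hat z)/F_n^\circ(\hat z)$ is a weighted average of these means at the points $x=\hat b(u)/\sigma_t$. Therefore
$$G_n^\circ(\hat z)/F_n^\circ(\hat z)\to_p\gamma_\varepsilon. \tag{A.12}$$

**Step 3 (part (i): relative errors).** Fix $R$ and put $z_0=\log(x_0\sqrt R)$. For $z\ge z_0$, let $\xi_t$ be the $t$-th summand of $F_n(z)/\Delta$ or of $G_n(z)/\Delta$, multiplied by $\mathbf 1\{V_t\le Ra\}$. Let $E_{t-1}$ denote expectation given the innovations before $t$. For $|\theta|\le1/\|K\|_\infty$, the exponential domination and the inequality $e^x\le1+x+x^2e^{|x|}$ give
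$$E_{t-1}\exp\{\theta(\xi_t-E_{t-1}\xi_t)\}\le\exp\{C\theta^2K_tf_z(V_t/a)\}.$$

Take $\theta=\pm\eta_n$, where $\eta_n=\sqrt{\log N/k}\to0$. Markov's inequality for the resulting supermartingales shows that, on $B_R$ and outside an event of probability $4N^{-3}$,
$$|F_n(z)-F_n^\circ(z)|+|G_n(z)-G_n^\circ(z)|\le C\eta_n\{F_n^\circ(z)+k\Delta\}. \tag{A.13}$$

Apply this on a grid of mesh $1/N$ covering $[z_0,z_0+\log N]$. Between adjacent grid points, the compensators change by at most $C\Delta$. By monotonicity, (A.13) holds throughout that interval, on $B_R$ and outside an event of probability $o(1)$.

The largest innovation in the window is below $\sqrt N$ with probability tending to one. Together with Step 2, this places $\hat z$ in the same interval, again on $B_R$ up to probability $o(1)$. Evaluate (A.13) at $\hat z$, use (A.11), and let $R\to\infty$. We obtain
$$F_n^\circ(\hat z)/(k\Delta)\to_p1,\qquad\hat\gamma(u)-G_n^\circ(\hat z)/F_n^\circ(\hat z)\to_p0. \tag{A.14}$$
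With (A.12), this proves (i).

**Step 4 (part (iii): linearization).** Now take $a=b_n^2$. It diverges because $k/N\to0$ and $V\to_dV_\infty$. Theorem 3.1 gives $\ell\sim N\Delta p\,E\varepsilon_+^\kappa$, so $\vartheta_n\to0$. We have $EF_n(0)=\ell$ and $EG_n(0)=\ell\gamma_n^*$. By (A.1) and (A.9), $\gamma_n^*\to1/\kappa$.

The bound in (A.10) is $o(\ell)$. Hence Lemma A.4 shows that
$$\big(\xi_n^F,\xi_n^G\big)=\ell^{-1/2}\big(F_n(0)-\ell,\ G_n(0)-\ell\gamma_n^*\big)$$
is asymptotically centered normal.

Fix $y\neq0$ and put $z=y/\sqrt\ell$. The functions $(f_z-f_0)/z$ satisfy the conditions of (A.1), since $\varphi$ is continuous. By (A.9), the mean of $\ell^{-1/2}\{F_n^\circ(z)-F_n^\circ(0)\}$ tends to $-\kappa y$. Its variance is $O(|z|)$ by (A.5). With (A.10),
$$\ell^{-1/2}\{F_n(y/\sqrt\ell)-F_n(0)\}\to_p-\kappa y .$$
Monotonicity makes this locally uniform in $y$. Since $\hat z$ is the point at which $F_n$ crosses $\ell$, it follows that $\sqrt\ell\,\hat z=\gamma\xi_n^F+o_p(1)$. Also,
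$$G_n(\hat z)=G_n(0)-\int_0^{\hat z}F_n=G_n(0)-\ell\hat z\{1+o_p(1)\}.$$
As $\sqrt\ell/k\to0$, (A.11) gives
$$\sqrt\ell\,\{\hat\gamma(u)-\gamma_n^*\}=\xi_n^G-\gamma\xi_n^F+o_p(1).$$
By Lemma A.4, the limiting variance is $-2\Psi_0(f^*)\,\nu_2(K)/E\varepsilon_+^\kappa$, where $f^*=g_0-\gamma f_0$.

**Step 5 (part (iii): the variance).** The occupation formula for $Y$ gives
$$-2\Psi_0(f^*)=4\iint f^*(e^x)f^*(e^y)e^{-\lambda(x\vee y)}dx\,dy=4\lambda\int e^{-\lambda w}\Big(\int_{-\infty}^wf^*(e^x)dx\Big)^2dw.$$
With $\Phi(x)=x_+^2/2-x_+$, the inner integral equals $(2\lambda^2)^{-1}E[\Phi(\lambda w+\kappa\log\varepsilon);\varepsilon>0]$. For $d\ge0$, direct integration gives
$$\int_0^\infty e^{-x}\Phi(x)\Phi(x+d)\,dx=2+d.$$
Write the square as an expectation over two independent innovations, and take $d=\kappa|\log(\varepsilon_1/\varepsilon_2)|$. Then
$$-2\Psi_0(f^*)=\lambda^{-4}E\big[(\varepsilon_1\wedge\varepsilon_2)^\kappa(2+d);\ \varepsilon_1\wedge\varepsilon_2>0\big].$$
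Since $\lambda^{-4}=16\gamma^4$, this is $\gamma^2S_*E\varepsilon_+^\kappa$, which proves (iii).

Finally, (iii) gives consistency when $k\Delta\to\infty$. Otherwise some subsequence falls under (i) or (ii), and consistency fails along it. ∎

**Proof of Proposition 4.1.** Write $\Delta=\Delta(u)$ and normalize $\omega_n(u)=\Delta$. Expand the actual and the frozen volatility as series of products of multipliers. Cut both series after $j_0=\lceil C_1\log N/\Delta\rceil=O(N)$ terms.

Fix $0<s'<\min(1,\inf\lambda)$. The expansion in Lemma A.1(i) is uniform over the coefficient path. So each remainder has $s'$-th moment at most
$$C\Delta^{s'}\sum_{j\ge j_0}e^{-c_0\Delta j}\le CN^{1-c_0C_1}.$$
For large $C_1$, all remainders in the window are below $N^{-2}$ with probability tending to one. Each series is at least $c_0\Delta\ge c_0/N$, so the remainders are negligible in relative terms.

The retained terms involve only dates with $|t/n-u|\le Ch$. For these, let $\delta_t=\log\{A_t(t/n)/A_t(u)\}$. With $Z_t$ as in Lemma A.1,
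$$A_t(t/n)-A_t(u)=O(h\sqrt\Delta)Z_t+O(h\Delta),$$
where the coefficients are deterministic. Also $A_t(u)\ge c_0(1+\sqrt\Delta|Z_t|)$, and $E[Z_t/A_t(u)]=O(\sqrt\Delta)$. Hence
$$|\delta_t|\le Ch,\qquad|E\delta_t|\le Ch\Delta,\qquad E\delta_t^2\le Ch^2\Delta .$$
By Bernstein's inequality, all $O(N^2)$ sums of at most $j_0$ consecutive $\delta_t$ are $O(h\log N)$ with probability tending to one. The intercepts agree up to a factor $1+O(h)$. So the logarithms of the two volatilities differ by at most some $\eta_n=o_p(1)$ throughout the window.

The logarithms of the two thresholds then differ by at most $\eta_n$. Each log-excess changes by at most $2\eta_n$, and only dates of total weight $O(k)$ are affected. Both denominators in (4.1) equal $k+O(1)$, and the frozen estimator is $O_p(1)$ by Theorem 4.1 applied along subsequences. Thus the estimators differ by $o_p(1)$. The remaining claims follow from Theorem 4.1. ∎

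**Proof of Theorem 5.1.** For $x,y>0$, let
$$d(x,y)=\min_{w>0}\{(wx-1)^2+(wy-1)^2\}=\frac{(x-y)^2}{x^2+y^2}=d(1/x,1/y).$$
Put $Z_n(u)=\min\{1,\ k\Delta\,d(\hat\gamma(u),\hat\gamma(u+2h))\}$.

Suppose first that $k\Delta$ has a limit in $(0,\infty]$. By Theorem 4.1, for fixed $u\ne u'$ the pair $(Z_n(u),Z_n(u'))$ converges to two independent copies of a variable $Z$. The limits in that theorem are nondegenerate, so $EZ>0$. Dominated convergence for the first two moments gives
$$\int_{t_1}^{t_2-2h}Z_n(u)\,du\to_p(t_2-t_1)EZ>0. \tag{A.15}$$
By (5.1) and the definition of $d$,
$$\Lambda_n\ge\frac{k}{J\nu_2(K)}\int_{t_1}^{t_2}\Big(\frac{\hat\gamma(u)}{\tilde\gamma}-1\Big)^2du\ge\frac1{2J\Delta\nu_2(K)}\int_{t_1}^{t_2-2h}Z_n(u)\,du .$$

It remains to choose one $c_0$ for all subsequential limits of $k\Delta$. Such limits lie in a compact set $[c_1,\infty]$ with $c_1>0$. If the corresponding values of $EZ$ had infimum zero, a diagonal subsequence would have $EZ_n(t_1)\to0$. Along a further subsequence $k\Delta$ would converge in $[c_1,\infty]$, which contradicts $EZ>0$. This proves (i).

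For (ii), coverage implies $\{\gamma_n/\hat\gamma(u)-1\}^2\le q_n^2J\nu_2(K)/k$ for all $u\in[h,1-h]$. Pass to a subsequence along which $k\Delta$ converges in $[0,\infty]$. If the limit is zero, Theorem 4.1(i) shows that this inequality has vanishing probability at any fixed $u$. Otherwise it implies $Z_n(u)\le2q_n^2J\Delta\nu_2(K)\to0$ on $[t_1,t_2-2h]$, which has vanishing probability by (A.15). ∎

**Proof of Proposition 5.1.** Let $t$ be the first date after one window, and let $t'\ge t+N-2$ be the first date of the next. Run the process $V'$ of Lemma A.3 from date $t$. Then
$$E|V_{t'-1}-V'_{t'-1}|^s\le Ce^{-c_0N\Delta}.$$
Since $V'\ge\Delta\ge1/N$ and $N\Delta/\log N\to\infty$, the ratio $R=V_{t'-1}/V'_{t'-1}$ equals $1+o_p(\Delta)$.

Given these two values, the total variation distance between the laws of $V_{t'}$ and $V'_{t'}$ equals that between the laws of $R\psi(\varepsilon)+\beta_n(R-1)/\alpha_n$ and $\psi(\varepsilon)$. This tends to zero in probability, because translation and dilation of a density are continuous in $L^1$.

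The process $V'$ is stationary and independent of the past before $t$. Averaging therefore shows that the law of $V_{t'}$ given that past approaches the stationary law in mean total variation. Later observations depend on that past only through $V_{t'}$. Induction over the windows completes the proof. ∎

**Proof of Corollary 6.1.** Take $N\Delta p=1$. Theorem 3.1 gives $Q_n\sim\sqrt a\,\{d_nE\varepsilon_+^\kappa/(k\Delta)\}^{\gamma_n}$. Hence, with probability tending to one,
$$\hat Q_n/Q_n=\{1+o(1)\}\,e^{\hat z}\,(k\Delta/E\varepsilon_+^\kappa)^{\gamma_n}\,d_n^{\hat\gamma(u)-\gamma_n}.$$
The critical limit follows from Step 1 of the proof of Theorem 4.1. It is nondegenerate because $z_c(0)$ is unbounded above, $H_c(0)>0$, and $d\ge1$.

Suppose $k\Delta\to0$. On $B_R$, for all $z$,
$$F_n^\circ(z)\le Ce^{-2rz}\,\Delta\sum_tK_t\min(V_t/a,R)^r,$$
and the weighted sum, including the factor $\Delta$, is $O_p(1)$ by (A.1). Together with (A.14), this gives $e^{\hat z}=O_p\{(k\Delta)^{-1/(2r)}\}$. Since $\gamma>1/(2r)$ and $P\{\hat\gamma(u)<\gamma_n\}\to1$, the ratio tends to zero in probability. ∎
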